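\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\overline{\bm{x}}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\hz}{\hat{\zeta}}

\title{A Short Convergence Proof for Decentralized Federated Learning under Time-varying Mixing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence of decentralized parallel stochastic gradient descent (D-PSGD) on non-convex objectives when the distribution of the mixing matrix changes arbitrarily over time. Zhang, Nguyen, and He bounded the number of iterations in this setting through time averages of certain weights $\pi_t$, by importing a consensus recursion from earlier work and unrolling it. We give a short, self-contained proof in which the same weights serve as the coefficients of a potential function, so that two one-step inequalities add up to a telescoping sum. The proof has explicit constants, and it gives a stronger bound that stays finite even if some iterations involve no communication. One lower-order term is misprinted in the original statement. We prove the theorem with the term that the original derivation produces, and show by examples that this correction is necessary.
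\end{abstract}

\section{Introduction}

In \emph{decentralized federated learning (DFL)}, nodes train a common model by alternating local gradient steps with weighted averaging among neighbors~\cite{Lian17}. The averaging weights form the \emph{mixing matrix}. A dense matrix keeps the local models close together, a sparse one saves energy, and the better choice can change in the course of training.

To optimize such changes, Zhang, Nguyen, and He~\cite{ZNH} proved a convergence theorem that lets the spectral gap of the mixing matrix follow an arbitrary positive sequence. In its dominant terms, this sequence enters through time averages rather than through its worst value. This result, \cite[Theorem~III.2]{ZNH}, is their main theorem and the basis of their multi-phase design.

Its proof has several layers. A descent lemma and a recursion for the consensus distance are quoted from~\cite{Koloskova20}, the latter with modified constants and with a lemma from~\cite{Zhang24} to reconcile two definitions of the gap. The recursion is unrolled, the resulting double sums are exchanged, and an auxiliary maximum is estimated to absorb the gradient terms. Finally, the learning rate is tuned as a minimum of four expressions.

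In this work, we replace this argument by \emph{one telescoping sum}. The weights $\pi_t$ in the theorem obey a one-step backward recursion. If the consensus distance is weighted by them, the decrease of the weighted distance pays for the error that disagreement causes in the same iteration, and nothing is left to unroll.

\subsection{Related Works}

\textbf{Analysis of D-PSGD.}
Tracking the objective at the average model together with the consensus distance is the standard approach~\cite{Lian17,Koloskova20}, and our estimate for the average model is the usual one (cf.~\cite[Lemma~11]{Koloskova20}). The analysis in~\cite{Koloskova20} covers random matrices that contract uniformly over windows of fixed length, while~\cite{Qin22} treats local SGD with unequal intervals between global averaging steps. For the theorem considered here, the only earlier proof we know is that of~\cite{ZNH}. \emph{We use no lemma from these works.}

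\textbf{Potential functions.}
Adding a multiple of the consensus distance to the objective gap is a familiar device; see, e.g., \cite{Huang23} for compressed communication and~\cite{Song26} for a window-by-window analysis of gradient tracking. There the multiple is set by a single contraction parameter. The closest idea to ours is due to Alghunaim~\cite{Alghunaim26}. Following classical converse Lyapunov theory, that work avoids unrolling by measuring disagreement in a time-varying norm summed over future mixing steps. It treats gradient tracking with convex objectives and deterministic matrices under a uniform window condition. \emph{Our observation is that the weights of~\cite{ZNH} already form a scalar version of such a norm, with enough slack to absorb the gradient step even when the current gap is zero.}

\subsection{Summary of Contributions}

Our contributions concern the non-convex convergence theorem of~\cite{ZNH}:

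1) We prove it directly, using only Young's inequality, Jensen's inequality, and the quadratic upper bound for smooth functions.

2) The same proof removes the need for a positive minimum gap, improves the dependence on the relative noise level, and bounds the consensus distance along with the gradient norm.

3) We identify a misprint in one term of the original statement, and show that the printed version cannot hold in general.

\textbf{Roadmap.} Section~\ref{sec:background} fixes the setting, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. \textbf{The appendix contains the complete proofs.}

\section{Background and Problem Formulation}\label{sec:background}

\subsection{Decentralized Learning Problem}

We keep the setting and notation of~\cite{ZNH}. Each of $m$ nodes holds a function $F_i:\R^d\to\R$. The goal is to minimize $F:=\frac1m\sum_{i=1}^m F_i$, whose minimum value is $F_{\inf}$. We write $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

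\subsection{Decentralized Learning Algorithm}\label{subsec:algorithm}

With learning rate $\eta>0$, D-PSGD~\cite{Lian17} updates node $i$ by
\begin{equation}\label{eq:update}
\bm{x}_i^{(t+1)}=\sum_{j=1}^m \bm{W}^{(t)}[i,j]\big(\bm{x}_j^{(t)}-\eta\, g(\bm{x}_j^{(t)};\xi_j^{(t)})\big).
\end{equation}
The random matrix $\bm{W}^{(t)}$ has a prescribed distribution that may depend on $t$, and its rows and columns sum to one. We do not need it to be symmetric or nonnegative. Sampling follows the usual convention, which is implicit in~\cite{ZNH}: $\bm{W}^{(t)}$ and the minibatches $\xi_1^{(t)},\dots,\xi_m^{(t)}$ are independent of one another and of the past, and $\E[g(\bm{x};\xi_i)]=\nabla F_i(\bm{x})$.

The assumptions are those of~\cite{ZNH}, with constants $L>0$ and $\hs,\hz,M_1,M_2\ge0$:
\begin{enumerate}[(1)]
\item Every $\nabla F_i$ is $L$-Lipschitz, and hence so is $\nabla F$.
\item For all $\bm{x}_1,\dots,\bm{x}_m$,
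\begin{multline*}
\frac1m\sum_i\E\|g(\bm{x}_i;\xi_i)-\nabla F_i(\bm{x}_i)\|^2\\
\le \hs^2+\frac{M_1}{m}\sum_i\|\nabla F(\bm{x}_i)\|^2.
\end{multline*}
\item For all $\bm{x}$, $\frac1m\sum_i\|\nabla F_i(\bm{x})\|^2\le\hz^2+M_2\|\nabla F(\bm{x})\|^2$.
\end{enumerate}

Let $\xb^{(t)}:=\frac1m\sum_i\bm{x}_i^{(t)}$, and define
\begin{gather*}
f_t:=\E F(\xb^{(t)})-F_{\inf},\qquad e_t:=\E\|\nabla F(\xb^{(t)})\|^2,\\
\Xi_t:=\frac1m\sum_i\E\|\bm{x}_i^{(t)}-\xb^{(t)}\|^2 .
\end{gather*}
We call $\Xi_t$ the \emph{consensus distance}. The initial models may be fixed, or random with finite second moments. A run of $T\ge1$ iterations achieves \emph{$\epsilon$-convergence} if $\frac1T\sum_{t=0}^{T-1}e_t\le\epsilon$.

\section{Convergence Analysis}\label{sec:analysis}

Let $\bm{J}:=\frac1m\bm{1}\bm{1}^\top$. As in~\cite{ZNH}, define the gaps and weights
\begin{align*}
p^{(t)}&:=1-\big\|\E[(\bm{W}^{(t)})^\top\bm{W}^{(t)}]-\bm{J}\big\|,\\
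\pi_j&:=\sum_{i>j}\ \prod_{t=j+1}^{i-1}\Big(1-\frac{p^{(t)}}2\Big),
\end{align*}
where we also allow $j=-1$. Let $p_{\min}:=\inf_t p^{(t)}$ and
\[
\Pi_1(T):=\frac1T\sum_{t=0}^{T-1}\pi_t,\qquad
\Pi_2(T):=\frac1T\sum_{t=0}^{T-1}\frac{\pi_t}{p^{(t)}}.
\]
Splitting off the first term of the series for $\pi_{t-1}$ gives the identity that drives our proof:
\begin{equation}\label{eq:pi}
\pi_{t-1}=1+\Big(1-\frac{p^{(t)}}2\Big)\pi_t .
\end{equation}

The bound in~\cite{ZNH} requires $p_{\min}>0$. We assume only that all $p^{(t)}\ge0$ and that $\pi_0<\infty$, so that every $\pi_t$ is finite by~\eqref{eq:pi}. In place of $1/p^{(t)}$ we use
\[
\theta_t:=\min\{\pi_t,\,1/p^{(t)}\}\in[1,\pi_t],
\]
with $1/0:=\infty$. Accordingly, we set
\[
\widetilde\Pi_2(T):=\frac1T\sum_{t=0}^{T-1}\pi_t\theta_t,\qquad
\pi_{\max}:=\max_{0\le t<T}\pi_t .
\]

\begin{theorem}\label{thm:main}
Suppose that assumptions (1)--(3) hold, all $p^{(t)}\ge0$, and $\pi_0<\infty$. Given $\epsilon>0$ and $T\ge1$, let
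\begin{align}
K:={}&\pi_{\max}\sqrt{1+M_1+M_2}+\frac{M_1}{m}\nonumber\\
&+\frac{\hs^2}{m\epsilon}
+\sqrt{\frac{\hs^2\Pi_1(T)+\hz^2\widetilde\Pi_2(T)}{\epsilon}}.\label{eq:K}
\end{align}
If
\begin{equation}\label{eq:T}
T\ge\frac{72f_0LK+12L^2(1+\pi_0)\Xi_0}{\epsilon},
\end{equation}
then D-PSGD with $\eta=1/(12LK)$ satisfies
\[
\frac1T\sum_{t=0}^{T-1}\big(e_t+L^2\Xi_t\big)\le\epsilon .
\]
\end{theorem}

Weakening the terms of $K$ one by one gives the theorem of Zhang, Nguyen, and He.

\begin{corollary}[{\cite[Theorem~III.2]{ZNH}, with its second term corrected}]\label{cor:ZNH}
Suppose that assumptions (1)--(3) hold and $p_{\min}>0$. With a suitable constant learning rate, D-PSGD achieves $\epsilon$-convergence whenever
\begin{align}
T\ge{}&\frac{144f_0L\sqrt{(1+M_1)(1+M_2)}}{\epsilon\,p_{\min}}\nonumber\\
&+\frac{12L^2(1+\pi_0)\Xi_0+72f_0L(1+M_1)}{\epsilon}\nonumber\\
&+72f_0L\Bigg(\frac{\hs^2}{m\epsilon^2}
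+\frac{\sqrt{(M_1\hz^2+\hs^2)\Pi_1+\hz^2\Pi_2}}{\epsilon^{3/2}}\Bigg),\label{eq:ZNH}
\end{align}
where $\Pi_1=\Pi_1(T)$ and $\Pi_2=\Pi_2(T)$.
\end{corollary}

\textbf{Remark~1:}
Up to absolute constants, the first and third terms of~\eqref{eq:ZNH} are exactly those stated in~\cite{ZNH}. The second term is printed there as
\begin{equation}\label{eq:printed}
O\Big(\frac{f_0L^2(1+\pi_0)\Xi_0+f_0L^2(1+M_1)}{\epsilon}\Big).
\end{equation}
However, the last display of the proof in~\cite{ZNH} contains $L^2(2+\pi_0)\Xi_0/T$ and $4f_0L(M_1+1)/T$, and these lead to the second term of~\eqref{eq:ZNH}. Thus Corollary~\ref{cor:ZNH} is the full statement derived there. It implies the printed version whenever $f_0\ge1$ and $L\ge1$. Without some such restriction the printed version is false, as the next result shows.

\begin{proposition}\label{prop:misprint}
If the second term of~\eqref{eq:ZNH} is replaced by~\eqref{eq:printed}, then Corollary~\ref{cor:ZNH} fails for every choice of absolute constants. It fails both on instances with $\Xi_0=0$ and on instances with $M_1=0$.
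\end{proposition}

\textbf{Remark~2:}
The proof of Theorem~\ref{thm:main} follows the potential
\begin{equation}\label{eq:Phi}
\Phi_t:=\frac{2f_t}{\eta}+4L^2\pi_{t-1}\Xi_t\ \ge0 .
\end{equation}
Apart from errors controlled by the learning rate, one iteration lowers the first summand by $e_t-L^2\Xi_t$ and the second by $2L^2\Xi_t$. The total, $e_t+L^2\Xi_t$, is the quantity to be bounded, and it also controls the state-dependent parts of assumptions (2) and~(3). We never have to show that $\Xi_t$ contracts: when the nodes do not mix, the weight $\pi_t$ drops instead.

\textbf{Remark~3:}
Theorem~\ref{thm:main} covers schedules for which~\eqref{eq:ZNH} is infinite. The motivating experiment of~\cite{ZNH} uses $\bm{I}$ for the first $\tau$ iterations and $\bm{J}$ afterwards. Then $\pi_t=2+\max\{\tau-1-t,0\}$, so $\pi_{\max}=\tau+1$, $\Pi_1(T)=O(1+\tau^2/T)$, and $\widetilde\Pi_2(T)=O(1+\tau^3/T)$. Likewise, if every $\tau$ consecutive iterations include one with gap at least $p$, then
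\[
\pi_t\le\sum_{k\ge0}(1-p/2)^{\lfloor k/\tau\rfloor}=2\tau/p .
\]
This gives the dependence on $\tau$ and $p$ found in~\cite{Koloskova20} for local updates. The window condition of~\cite{Koloskova20} also admits schedules in which every individual gap is zero; these lie outside both Theorem~\ref{thm:main} and \cite[Theorem~III.2]{ZNH}.

\section{Conclusion}\label{sec:conclusion}

We gave a direct proof of the convergence theorem of~\cite{ZNH} for D-PSGD under time-varying mixing matrices. Reading the weights $\pi_t$ as coefficients of a potential reduces the analysis to a single iteration. The resulting bound has explicit constants and allows phases without communication, so it can be used in the multi-phase design of~\cite{ZNH} over a larger family of schedules.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following notation.
\begin{itemize}
\item $u_t:=e_t+L^2\Xi_t$, and $\gamma:=\eta L=1/(12K)\le1$.
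\item $|\bm{A}|^2:=\frac1m\E\|\bm{A}\|_{\mathrm F}^2$ for a random $m\times d$ matrix $\bm{A}$.
\item $\bm{Y}_t$, $\bm{H}_t$, and $\bm{N}_t$ are the matrices whose $i$-th rows are the deviation $\bm{x}_i^{(t)}-\xb^{(t)}$, the gradient $\nabla F_i(\bm{x}_i^{(t)})$, and the noise $g(\bm{x}_i^{(t)};\xi_i^{(t)})-\nabla F_i(\bm{x}_i^{(t)})$. Thus $\Xi_t=|\bm{Y}_t|^2$.
\end{itemize}
Given the past, the rows of $\bm{N}_t$ are independent and have mean zero. All second moments are finite by induction on~$t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compare each gradient at $\bm{x}_i^{(t)}$ with its value at $\xb^{(t)}$. By assumptions (1)--(3) and $\|\bm{y}+\bm{z}\|^2\le2\|\bm{y}\|^2+2\|\bm{z}\|^2$,
\begin{equation}\label{eq:moments}
\begin{aligned}
|\bm{N}_t|^2&\le\hs^2+2M_1u_t,\\
|\bm{H}_t|^2&\le2\hz^2+2(1+M_2)u_t .
\end{aligned}
\end{equation}

\emph{Step 1: the average.}
Let $\bm{a}:=\nabla F(\xb^{(t)})$, and let $\bm{h}$ and $\bm{n}$ be the averages of the rows of $\bm{H}_t$ and $\bm{N}_t$. Mixing preserves the average, so $\xb^{(t+1)}=\xb^{(t)}-\eta(\bm{h}+\bm{n})$. We have $\E\|\bm{n}\|^2=|\bm{N}_t|^2/m$ by independence, and $\E\|\bm{h}-\bm{a}\|^2\le L^2\Xi_t$ by Jensen's inequality. The smoothness bound $F(\bm{x}+\bm{z})\le F(\bm{x})+\langle\nabla F(\bm{x}),\bm{z}\rangle+\frac L2\|\bm{z}\|^2$ and $\gamma\le1$ now give
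\begin{align}
\frac2\eta(f_{t+1}-f_t)
&\le\E\big[\|\bm{h}\|^2-2\langle\bm{a},\bm{h}\rangle\big]+\frac\gamma m|\bm{N}_t|^2\nonumber\\
&\le L^2\Xi_t-e_t+\frac\gamma m|\bm{N}_t|^2.\label{eq:average}
\end{align}

\emph{Step 2: the deviation.}
Write $\bm{W}=\bm{W}^{(t)}$ and $p=p^{(t)}$. Since $\bm{W}\bm{J}=\bm{J}\bm{W}=\bm{J}$, the update~\eqref{eq:update} gives
\[
\bm{Y}_{t+1}=(\bm{W}-\bm{J})(\bm{Y}_t-\eta\bm{H}_t-\eta\bm{N}_t).
\]
The two factors are independent, and the matrix $\E[(\bm{W}-\bm{J})^\top(\bm{W}-\bm{J})]=\E[\bm{W}^\top\bm{W}]-\bm{J}$ has norm $1-p$. Using that $\bm{N}_t$ is centered, and then Young's inequality with $1+2\theta_t\le3\theta_t$, we get
\begin{align*}
\Xi_{t+1}&\le(1-p)\big(|\bm{Y}_t-\eta\bm{H}_t|^2+\eta^2|\bm{N}_t|^2\big)\\
&\le\Big(1-p+\frac1{2\theta_t}\Big)\Xi_t+\eta^2\big(3\theta_t|\bm{H}_t|^2+|\bm{N}_t|^2\big).
\end{align*}
Multiply by $\pi_t$. As $\pi_t/\theta_t=\max\{1,p\pi_t\}\le1+p\pi_t$, the coefficient of $\Xi_t$ becomes at most $(1-\frac p2)\pi_t+\frac12$, which equals $\pi_{t-1}-\frac12$ by~\eqref{eq:pi}. Hence
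\begin{multline}\label{eq:deviation}
\pi_t\Xi_{t+1}-\pi_{t-1}\Xi_t\\
\le-\tfrac12\Xi_t+\eta^2\pi_t\big(3\theta_t|\bm{H}_t|^2+|\bm{N}_t|^2\big).
\end{multline}

\emph{Step 3: the sum.}
Add $4L^2$ times~\eqref{eq:deviation} to~\eqref{eq:average}, and insert~\eqref{eq:moments}. Since $1\le\theta_t\le\pi_t$, the potential~\eqref{eq:Phi} satisfies
\begin{align*}
u_t\le{}&\Phi_t-\Phi_{t+1}\\
&+\Big[\frac{2\gamma M_1}{m}+24\gamma^2\pi_t^2(1+M_1+M_2)\Big]u_t\\
&+\Big[\frac{\gamma\hs^2}{m}+24\gamma^2\big(\hs^2\pi_t+\hz^2\pi_t\theta_t\big)\Big].
\end{align*}
Each of the four summands in~\eqref{eq:K} is at most $K=1/(12\gamma)$. So for $t<T$ the first bracket is at most $\frac2{12}+\frac{24}{144}=\frac13$, and the average of the second bracket over $t<T$ is at most $(\frac1{12}+\frac{24}{144})\epsilon\le\frac\epsilon3$. Averaging over $t$ and using $\Phi_T\ge0$, we find that $U:=\frac1T\sum_{t=0}^{T-1}u_t$ satisfies
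\[
U\le\frac{\Phi_0}{T}+\frac U3+\frac\epsilon3 .
\]
By~\eqref{eq:pi} and~\eqref{eq:T}, $\Phi_0\le24f_0LK+4L^2(1+\pi_0)\Xi_0\le\epsilon T/3$. Therefore $U\le\epsilon$.
\end{proof}

\subsection{Deferred Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:ZNH}]
Comparison with a geometric series gives $\pi_t\le2/p_{\min}$ for all $t$. Also $\widetilde\Pi_2(T)\le\Pi_2(T)$, $1+M_1+M_2\le(1+M_1)(1+M_2)$, and $M_1/m\le1+M_1$. Hence~\eqref{eq:ZNH} implies~\eqref{eq:T}.
\end{proof}

The remaining proof only justifies the correction in Remark~1; the convergence results do not depend on it.

\begin{proof}[Proof of Proposition~\ref{prop:misprint}]
For each $T\ge2$ we give two instances on which the printed threshold is $O(\sqrt T)$, yet no $\eta>0$ achieves $\epsilon$-convergence in $T$ iterations. Taking $T$ large proves the claim. Both instances have $d=1$, $\hs=\hz=0$, and $\bm{W}^{(t)}\equiv\bm{J}$, so $p^{(t)}\equiv1$ and $\pi_t\equiv2$.

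\emph{An instance with $\Xi_0=0$.}
Let $m=1$, $F(x)=Lx^2/2$, $x^{(0)}=1$, and $g(x;\xi)=(1+\sqrt{M_1}\,\xi)Lx$, where $\xi$ is a uniform random sign. Take $M_1=2T-1$, $M_2=1$, $L=1/(2T)$, and $\epsilon=L^2/4$. Then $f_0L/\epsilon=2$ and $L(1+M_1)=1$, so the printed threshold is $O(\sqrt T)$. Each iteration multiplies $\E[(x^{(t)})^2]$ by
\[
(1-\eta L)^2+M_1(\eta L)^2\ge\frac{M_1}{1+M_1}=1-\frac1{2T}.
\]
Thus $e_t\ge L^2/2>\epsilon$ for all $t<T$.

\emph{An instance with $M_1=0$.}
Let $m=2$, $F_1(x)=Lx^2/2$, and $F_2=0$, with exact gradients and $M_2=2$. Put $R=2T^2$, $x_1^{(0)}=-R$, $x_2^{(0)}=R+2$, $L=(R+1)^{-2}$, and $\epsilon=L^2/32$. Then $f_0L/\epsilon=8$ and $L\Xi_0=1$, so the printed threshold is $O(1)$. With $s:=\eta L/2$, we have $\overline{x}^{(0)}=1$ and
\[
\overline{x}^{(t)}=(1-s)^{t-1}(1+sR)\qquad(t\ge1).
\]
Here $\epsilon$-convergence means $\frac1T\sum_{t<T}(\overline{x}^{(t)})^2\le\frac18$. If $s\le1/(2T)$, then $\overline{x}^{(t)}\ge\frac12$ for all $t<T$. If $s>1/(2T)$, then $\overline{x}^{(1)}>T$. In both cases the average exceeds $\frac18$.
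\end{proof}

\end{document}
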